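# Vector Quantile Regression: Heavy-Tailed Errors of the Sample Program

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carlier, Chernozhukov and Galichon showed that a linear program recovers a correctly specified vector quantile regression in population, and proposed its sample version as an estimator. We show that this estimator can be inconsistent. We consider an outcome in $\mathbb R^d$, the uniform reference law on the cube, and an intercept plus one bounded regressor whose density is bounded away from zero near its mean. For $d\ge3$ and *every* correctly specified model with smooth, strongly convex potentials, the uniform error of the slope on any interior cube is at least of order $n^{1/2-1/d}$ when the reference law is not discretized. It also diverges on regular grids with $m\gg n^2$ points. For $d\ge5$ the undiscretized estimator can diverge even in $L^2$. In the location model with uniform errors and a bounded regressor density we prove matching upper bounds: for $d\ge2$ and $1\le q\le\infty$, the interior $L^q$ error of the undiscretized estimator is $n^{-1/d+(1-3/q)_+/2+o_P(1)}$.

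## 1. Introduction

Vector quantile regression (VQR) describes an outcome $Y\in\mathbb R^d$ by the representation
$$Y=\beta_0(U)^\top X,\qquad U\mid X\sim U(0,1)^d,$$
where $u\mapsto\beta_0(u)^\top x$ is the gradient of a convex function. Carlier, Chernozhukov and Galichon [6, Theorems 3.1 and 3.2] proved that an optimal transport problem with a mean independence constraint recovers $U$, and that a potential of $\beta_0$ solves its dual. For estimation they solve the same program with the empirical law of the data.

The two procedures that VQR generalizes are uniformly consistent on interior sets under mild conditions. These are classical quantile regression [4] and the empirical vector quantile [10]. It is therefore natural to expect that the population theorems can be completed by a uniform consistency theorem.

Our main result is that they cannot. With one regressor and $d\ge3$, the uniform error diverges on fine grids for every model that satisfies conditions (S) and (D$_0$) below. This includes the case where $Y$ is uniform and independent of the regressor. In that case, if the regressor's density is bounded and the reference law is not discretized, we also find the exact exponent of the error in every $L^q$ norm. The estimator is then consistent in $L^q$ on interior cubes if and only if $q<3d/(d-2)$.

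The exponents have a simple heuristic explanation. At almost every $u$, the fitted line passes through two observations. Suppose that two neighbouring observations have regressors on opposite sides of the sample mean, at distance about $t$ from it. The line through them has slope error $n^{-1/d}/t$. Such pairs have frequency $t^2$, and the program uses each one on a fraction $t$ of the ranks assigned to it. Errors of size $n^{-1/d}/t$ should thus occupy measure $t^3$, down to $t=n^{-1/2}$.

The difficulty is to show that the program really selects these pairs. Its solution depends on the whole sample, and average bounds on the transport cost say nothing about a few rare locations. We remove the rare pairs while preserving all local sums of the regressor. We then show that putting them back costs a bounded duality gap per pair, on average.

### 1.1. Plan of the paper

Section 2 gives the lower bounds and discusses earlier work. Section 3 gives the upper bounds. All proofs are in the Appendix.

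## 2. Lower Bounds for Sample Vector Quantile Regression

### 2.1. The Model and the Estimator

Let $d\ge2$ and $X=(1,Z)^\top$, where $Z$ takes values in a compact interval $I$. We observe $n$ independent copies of $(Z,Y)$ under the following conditions.

**(S)** *$Y=\nabla\Phi_Z(U)$, where $U$ is uniform on $[0,1]^d$ and independent of $Z$. Here $\Phi_z(u)=B_0(u)^\top(1,z)^\top$ with $B_0\in C^2([0,1]^d;\mathbb R^2)$, and $\Lambda^{-1}I_d\le D^2\Phi_z\le\Lambda I_d$ for all $z\in I$.*

**(D$_\alpha$)** *$Z$ has a density that is at least $c|z-\mathrm EZ|^{-\alpha}$ near $\mathrm EZ$, where $c>0$ and $0\le\alpha<1$.*

Condition (D$_0$) is the ordinary case, and $\alpha>0$ describes a pole at the mean. The true slope $s_0$ is the gradient of the second component of $B_0$.

Let $\mu_0$ be the uniform law on the cube. For $h>0$, let $\mu_h$ be uniform on the midpoints of the $m=h^{-d}$ cubes of side $h$. With $\xi_k=Z_k-\bar Z$, the dual program of [6, Section 4] reads
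$$\min_{\psi,\varphi,v}\ \frac1n\sum_{k}\psi_k+\int\varphi\,d\mu_h:\qquad \psi_k+\varphi(u)+v(u)\xi_k\ge u^\top Y_k\quad\text{for all }k,u.\tag{2.1}$$
The estimated slope is $\hat s=\nabla v$ if $h=0$. If $h>0$ we take forward differences of $v$, held constant on each grid cube. All results apply to every solution of (2.1).

Fix a closed cube $\mathcal K\subset(0,1)^d$ of positive volume, and let $\|\cdot\|_q$ be the norm of $L^q(\mathcal K)$. We write $A_n\gtrsim_P a_n$ when $a_n/A_n=O_P(1)$.

### 2.2. The Tail of the Estimation Error

**Theorem 2.1 (Tail Lower Bound).** *Suppose (S) and (D$_\alpha$) hold. Let $0<t_n\le n^{-\gamma}$ for some $\gamma>0$, let $0\le h\le t_nn^{-1/d}$, and put*
$$\theta_n=t_n^2\,(t_n+n^{-1/2})^{-2\alpha}.$$

*(i) Suppose $d\ge3$ and $n\theta_n\to\infty$. For every $\eta>0$ there is $c>0$ such that, for large $n$, with probability at least $1-\eta$,*
$$\mathrm{Leb}\big\{u\in\mathcal K:\ |\hat s(u)-s_0(u)|\ge c\,n^{-1/d}/t_n\big\}\ \ge\ c\,t_n\theta_n .$$

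*(ii) If $d=2$, there is a constant $C$ such that the same holds with $c=(\log n)^{-C}$, provided $n\theta_n\ge(\log n)^C$.*

**Corollary 2.1 (Inconsistency).** *Suppose (S) and (D$_\alpha$) hold, and let $d\ge3$.*

*(i) If $h\le n^{-1/d-\gamma}$ for some $\gamma>0$, then*
$$\|\hat s-s_0\|_\infty\gtrsim_P\min\{n^{1/2-1/d},\ n^{-2/d}/h\}.$$
*In particular, the error diverges if $h=0$ or $m/n^2\to\infty$.*

*(ii) If $h\le n^{-1/2-1/d}$ and $1\le q<\infty$, then $\|\hat s-s_0\|_q\gtrsim_P n^{1/2-1/d-(3-2\alpha)/(2q)}$.*

*(iii) If $h=0$, then $\|\hat s-s_0\|_\infty\gtrsim_P n^{(1+\alpha)/2-1/d}$.*

*For $d=2$, the three lower bounds hold after division by a power of $\log n$.*

**Example 2.1 (Power Regressors).** Let $Z$ be the $k$th power of a uniform variable on $[-1,1]$, with $k$ odd, so that $\alpha=1-1/k$. Let $Y$ be uniform on the cube and independent of $Z$, and let $h=0$. The true slope is zero, but for $d\ge3$
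$$\|\hat s\|_2\gtrsim_P n^{1/4-1/(2k)-1/d}.$$
This diverges when $2/k+4/d<1$, for instance for $(k,d)=(11,5)$ or $(3,13)$. For $k=3$ and $d=2$, the uniform error is at least $n^{1/3}$, up to logarithms.

**Remark 2.1 (Fitted Quantiles).** The fitted quantile at $z$ is $\nabla\varphi(u)+(z-\bar Z)\hat s(u)$, and the first term is bounded by (A.1) below. Whenever the slope diverges, so does the fitted quantile at every fixed $z\ne\mathrm EZ$, although $Y$ is bounded.

### 2.3. Overview of Related Results

The closest work on VQR concerns duality and computation. The misspecified population problem is treated in [7], and entropic regularization in [8, 9, 15]. The experiments in [17] show more violations of monotonicity as the regularization is reduced. We know of no earlier lower bound showing inconsistency of (2.1). The consistency theorems in [10, 12, 18], and in [11] for nonparametric regression, concern estimators that are monotone in $u$. The fitted VQR need not be monotone when $z\ne\bar Z$.

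Our proofs borrow several ideas. The splitting of a law into a minorant and a remainder is as in [16], and local modification of a random configuration is familiar from percolation [1]. The local regularity scale and the harmonic approximation are inspired by the theory for ordinary transport in [13]. The compactness argument is in the spirit of [5].

## 3. Upper Bounds

The exponents in Corollary 2.1 for $\alpha=0$ and $h=0$ cannot be increased when $q\ge3$.

**Theorem 3.1 (Exact Exponents).** *Let $Y=U+Zs_0$, with $s_0$ constant and $U$ uniform on the cube and independent of $Z$. Suppose (D$_0$) holds, the density of $Z$ is bounded, and $h=0$. Then for $d\ge2$ and $1\le q\le\infty$,*
$$\|\hat s-s_0\|_q=n^{-\frac1d+\frac12\left(1-\frac3q\right)_++o_P(1)}.$$
*For $d\ge3$, the error tends to zero in probability if and only if $q<3d/(d-2)$.*

The failure comes from differentiating $v$ at too fine a scale. A coarser difference restores consistency in the general model.

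**Theorem 3.2 (Coarse Differences).** *Suppose (S) and (D$_0$) hold and $h=0$. Let $r_n\to0$, with $r_n\ge n^{\gamma-2/(d(d+2))}$ for some $\gamma>0$. Then for each coordinate vector $e_l$,*
$$\sup_{u\in\mathcal K}\Big|\frac{v(u+r_ne_l)-v(u)}{r_n}-e_l^\top s_0(u)\Big|=O_P(r_n).$$

**Remark 3.1 (Scope).** We do not treat several regressors or the entropic program. For $d=2$ and $q=\infty$, the exponent in Theorem 3.1 is zero. This excludes every polynomial rate of uniform convergence, but leaves open whether the error tends to zero.

## Appendix A. Preliminary Results

Constants $c,C>0$ depend only on the model, $\mathcal K$ and fixed exponents, and $n$ is large. We may assume that $I$ has length at most one.

### A.1. Potentials, Plans and Coordinates

Given $\psi\in\mathbb R^n$, put $a_k(u)=u^\top Y_k-\psi_k$. The best choice of the other variables in (2.1) is
$$\varphi(u)=\min_b\max_k\{a_k(u)-b\xi_k\},\qquad v(u)=\text{the minimizing }b.\tag{A.1}$$
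Almost surely no $\xi_k$ vanishes. The minimizer is then unique, and (A.1) defines continuous, piecewise affine functions on the whole cube.

Call a probability vector $\lambda$ *admissible* if $\sum\lambda_k\xi_k=0$. By duality, $\varphi(u)$ is the maximum of $\sum\lambda_ka_k(u)$ over admissible $\lambda$, so $\varphi$ is convex. A *plan* is a measure $\pi(du,k)=\lambda_k(u)\mu_h(du)$ with admissible $\lambda(u)$ and mass $1/n$ on each $k$.

The objective is convex in $\psi$. It is unchanged by adding affine functions of $\xi_k$. It is coercive modulo these, because the uniform vector is admissible and strictly positive. So a minimizer exists. Its first-order condition gives a plan that maximizes $\int u^\top Y\,d\pi$, with no duality gap.

For a solution $(\varphi,v)$, define, with the maximum taken over the cube,
$$\psi(z,y)=\max_u\{u^\top y-\varphi(u)-v(u)(z-\bar Z)\},$$
$$G(u;z,y)=\psi(z,y)+\varphi(u)+v(u)(z-\bar Z)-u^\top y\ \ge 0.$$
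Then $\psi(Z_k,Y_k)=\psi_k$. Write $G_k(u)=G(u;Z_k,Y_k)$, and call $(u,k)$ a *contact pair* if $G_k(u)=0$. Optimal plans are carried by contact pairs.

**Rescaling.** Let $M=\lfloor n^{1/d}\rfloor$. Multiply ranks, outcomes and $\mathcal K$ by $M$, potentials by $M^2$, and measures by $M^d$. The Hessian bounds are unchanged, and slopes are multiplied by $M$. The cube now consists of $M^d$ unit *cells*, and each observation has mass $\kappa=M^d/n\in[1/2,1]$. The rescaled reference measure $\mu$ has mesh at most one. We use these units unless we say otherwise.

**Local coordinates.** At a cell centre $o$, replace each outcome $y$ with regressor $z$ by $y-\nabla\Phi_z(o)$. Subtract from $\varphi(u)+v(u)(z-\bar Z)$ its value at $o$ and the function $(u-o)^\top\nabla\Phi_z(o)$. Then move $o$ to the origin. This preserves $G$ and (A.1), and gives $\varphi(0)=v(0)=0$. The new outcomes $y_k$ satisfy $|U_k|/\Lambda\le|y_k|\le\Lambda|U_k|$.

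### A.2. The Transport Cost

The *skeleton* of a sample records, for each cell $Q$, the number $N_Q$ of ranks in $Q$ and the sum of their regressors. It determines $\bar Z$. Put $l_n=1$ if $d\ge3$ and $l_n=(\log n)^3$ if $d=2$.

**Lemma A.1.** *There is a function $\mathcal E$ of the skeleton, with $\mathrm E\,\mathcal E\le Cl_nn$, such that $\int|u-U|^2d\pi\le\mathcal E$ for every optimal plan of every sample with that skeleton.*

*Proof.* We use the original units. The empirical law of $r\le n$ independent uniform points has expected squared Wasserstein distance at most $C\mathsf m(r)$ from $\mu_0$. Here $\mathsf m(r)=r^{-2/d}$ for $d\ge3$ [14], and $\mathsf m(r)=(\log n)/r$ for $d=2$ [2, 3].

For a set $S$ of cells, let $\nu_S$ be uniform on their union. If $S$ is a uniformly random set of size $r$, then also $\mathrm EW_2^2(\nu_S,\mu_0)\le C\mathsf m(r)$. To see this, complete the cells occupied by $r$ uniform points at random to a set $S$ of size $r$. The conditional mean of their empirical law given $S$ is $\nu_S$, and Jensen's inequality applies.

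An optimal coupling of $\nu_S$ with $\mu_0$ carries each $\nu_Q$, $Q\in S$, to a probability $\mu_{S,Q}$. These satisfy
$$\sum_{Q\in S}\mu_{S,Q}=|S|\mu_0,\qquad\sum_{Q\in S}W_2^2(\nu_Q,\mu_{S,Q})\le|S|W_2^2(\nu_S,\mu_0).$$
Let $\xi_Q=\sum_{U_k\in Q}\xi_k$ and $S(x)=\{Q:\xi_Q>x\}$. If $\xi_Q>0$, put
$$\mu_Q=\xi_Q^{-1}\int_0^{\xi_Q}\mu_{S(x),Q}\,dx.$$
Treat negative $\xi_Q$ symmetrically, and put $\mu_Q=\nu_Q$ if $\xi_Q=0$. Then $\sum_Q\xi_Q\mu_Q=(\sum_Q\xi_Q)\mu_0=0$.

Spread each observation of $Q$ according to $\mu_Q/n$. Then transport the resulting marginal optimally to $\mu_h$, using a kernel that does not depend on the observation. This produces a plan whose quadratic cost is at most a constant times
$$M^{-2}+W_2^2\Big(\frac1n\sum_QN_Q\nu_Q,\mu_0\Big)+\frac1n\sum_QN_QW_2^2(\nu_Q,\mu_Q).\tag{A.2}$$
The integral $\int\Phi_Z(u)d\pi$ is the same for all plans. Hence an optimal plan minimizes the integral of $\Phi_Z(u)-\Phi_Z(U)-Y^\top(u-U)$, which is comparable to $|u-U|^2$. So a multiple of (A.2) also bounds the quadratic cost of optimal plans.

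The first two terms of (A.2) have mean at most $C\mathsf m(n)$. For the third, condition on the unordered list of pairs $(N_Q,\xi_Q)$. These are assigned to cells by a uniform permutation. A pair whose $|\xi_Q|$ is $j$th largest among those of its sign occurs only in sets $S$ of size at least $j$, at a uniform position. By convexity, its expected $W_2^2(\nu_Q,\mu_Q)$ is at most $C\mathsf m(j)$.

For $d\ge3$, Hölder's inequality with exponents $5$ and $5/4$ now bounds the mean of the third term by $Cn^{-2/d}$. For $d=2$, use $\mathrm E\max_QN_Q\le C\log n$. Multiplying by $M^{d+2}$ finishes the proof. ∎

### A.3. Regular Cells

For a plan, put
$$e(u)=\sum_k\lambda_k(u)|u-U_k|^2,\qquad p(u)=\sum_k\lambda_k(u)(\xi_k)_+.$$
Radii denoted by $R$ belong to $\{1,2,4,\dots\}$. A ball of radius $R$ inside the cube is *good* if its points with $e\le R^2$ and $p\ge\delta_0$ have $\mu$-measure at least $c_0R^d$. The constants $\delta_0,c_0$ are fixed in Lemma A.2.

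Let $\mathcal N$ be a finite $1/(2\Lambda^2)$-net of the unit sphere. A cell with centre $o$ is *$R$-regular* if all the balls $B(o+LR\omega,R)$, $\omega\in\mathcal N$, are good. The constant $L$ is fixed in Lemma A.3, after $\delta_0$ and $c_0$. Let $R_*$ be the largest dyadic number not exceeding $n^{1/(d+1)}$.

Choose $\delta_1>0$ with $\mathrm P(Z\ge\mathrm EZ+2\delta_1)>0$, and work on the event $|\bar Z-\mathrm EZ|\le\delta_1$. A cell is *charged* if it contains exactly one observation and its regressor is at least $\mathrm EZ+2\delta_1$. This depends only on the skeleton. Choose $c_1>0$ so that, for large $R$, a ball of radius $R/2$ contains on average at least $2c_1R^d$ charged cells.

**Lemma A.2.** *For suitable $\delta_0,c_0>0$ the following hold. Parts (ii)–(iv) concern cells meeting $\mathcal K$, and apply simultaneously to all optimal plans of all samples with the observed skeleton.*

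*(i) A ball $B(o',R)$ is good if both of the following hold:*

- *(a) $B(o',R/2)$ contains at least $c_1R^d$ charged cells;*
- *(b) $\pi\{U\in B(o',R/2),\,|u-U|>R/2\}+\mu\{u\in B(o',R):e(u)>R^2\}\le c_1\delta_1R^d/4$.*

*(ii) Fix $\delta>0$. With probability tending to one, (a) holds for all balls in the definition of regularity that lie in the cube and have $R\ge n^\delta$.*

*(iii) There is a function $\mathcal E'$ of the skeleton, with $\mathrm E\,\mathcal E'\le Cl_nn$, such that*
$$\sum_{R\le R_*}R^2\,\#\{\text{cells that are not }R\text{-regular}\}\le\mathcal E'.$$

*(iv) If $n^{1/(d+2)+\delta}\le R=o(M)$, then all cells are $R$-regular with probability tending to one.*

*Proof.* Under (a) and (b), the integral of $p$ over $B(o',R)\cap\{e\le R^2\}$ is at least $c_1\delta_1R^d/4$. Since $p\le1$ and the ball has measure at most $CR^d$, this gives (i).

For a Poisson sample the cells are independent, and (a) fails with probability at most $Ce^{-cR^d}$. Conditioning on the sample size costs a factor $C\sqrt n$. A union bound gives (ii).

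By the Efron–Stein inequality, the count in (a) has variance at most $CR^d$. So (a) fails with probability at most $CR^{-d}$. These failures contribute at most $Cn\sum_{R\le R_*} R^{2-d}\le Cl_nn$ to the mean of the sum in (iii).

Each point lies in at most $CR^d$ of the balls. So the number of failures of (b) is at most $C(\pi\{|u-U|>R/2\}+\mu\{e>R^2\})$. Multiplying by $R^2$ and summing over dyadic $R$ gives at most $C\mathcal E$, which proves (iii).

A single failure of (b) forces $\mathcal E\ge cR^{d+2}$. With (ii), this proves (iv). ∎

The next lemma controls the solution for one sample through a plan for another.

**Lemma A.3.** *Let two samples have the same $\bar Z$. Let $\pi^\circ$ be a plan for the first, and let $(\varphi,v)$, with gap function $G$, be a solution for the second. Suppose a cell is $R$-regular for $\pi^\circ$. In its local coordinates, put*
$$\Gamma=R^2+R^{-d}\int_{|u|\le(L+1)R}G\,d\pi^\circ.$$
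*Then $|\varphi|+|v|\le C\Gamma$ on $B(0,R)$. If $|z-\bar Z|\le\delta_0$ and $|y|\le R$, then $G(0;z,y)\le C\Gamma$, and all zeros of $G(\cdot;z,y)$ lie in $B(0,C\Gamma/R)$.*

*Proof.* Indices $k$ refer to the first sample. For each $\omega\in\mathcal N$, choose $u_\omega\in B(LR\omega,R)$ at which $e\le R^2$, $p\ge\delta_0$ and $\sum\lambda_kG_k\le\Gamma/c_0$.

Let $|\xi|\le\delta_0$. Mix $\lambda(u_\omega)$ with its conditional law on $\{\xi_k>0\}$ or on $\{\xi_k<0\}$. This gives a probability $\lambda'\le\lambda(u_\omega)/\delta_0$ with $\sum\lambda'_k\xi_k=\xi$. Put $y_{\omega,\xi}=\sum\lambda_k'y_k$. Averaging $G_k(u)\ge0$ under $\lambda'$ gives, for all $u$ in the cube,
$$\varphi(u)+\xi v(u)\ge\varphi(u_\omega)+\xi v(u_\omega)+y_{\omega,\xi}^\top(u-u_\omega)-C\Gamma.\tag{A.3}$$
Since $\Phi_z$ is affine in $z$,
$$\big|y_{\omega,\xi}-\nabla\Phi_{\bar Z+\xi}(LR\omega)+\nabla\Phi_{\bar Z+\xi}(0)\big|\le\Lambda(1+1/\delta_0)R.$$
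Take $\omega$ nearest to $u/|u|$. The Hessian bounds give
$$y_{\omega,\xi}^\top u\ge\big(L/(2\Lambda)-\Lambda(1+1/\delta_0)\big)R|u|.$$
Fix $L$ so large that this is at least $2R|u|$, and that the convex hull $\mathcal H$ of the $u_\omega$ contains $B(0,R)$.

With $\xi=0$, (A.3) shows that the values $\varphi(u_\omega)$ differ by at most $C\Gamma$, and bounds $\varphi$ from below on $\mathcal H$. Convexity bounds it from above. As $\varphi(0)=0$, we get $|\varphi|\le C\Gamma$ on $\mathcal H$. Taking $\xi=\pm\delta_0$ and using $v(0)=0$ then gives $|v|\le C\Gamma$ on $\mathcal H$.

Returning to (A.3), we have $\varphi(u)+\xi v(u)\ge2R|u|-C\Gamma$ on the whole cube. For $|y|\le R$, the function $u^\top y-\varphi(u)-\xi v(u)$ is therefore at most $C\Gamma-R|u|$. It vanishes at $0$, and the last two claims follow. ∎

## Appendix B. Proofs for Section 2

### B.1. A Close Pair Forces a Steep Slope

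We work in local coordinates. Let $2\le r\le D$, and suppose that two observations $i,j$ and a number $t>0$ satisfy the following.

- $|\varphi|,|v|\le D$ on $B(0,2r)$, and the contact sets of $i$ and $j$ lie in $B(0,r)$.
- $\xi_i$ and $-\xi_j$ lie in $[t/2,t]$, and the mesh is at most $t$.
- $|y_i|,|y_j|\le D/(10r)$.

Call $k\notin\{i,j\}$ *near* if $|y_k|\le7D$, and *far* otherwise. Let $\mathcal Y$ consist of the near $y_k$ and of the points $(\xi_ky_l-\xi_ly_k)/(\xi_k-\xi_l)$ for near $k,l$ with $\xi_k>0>\xi_l$. For $0<\epsilon\le1$ and a small constant $c_d>0$, put
$$\varrho=c_dr^{1-d},\qquad H=\epsilon\varrho/4,\qquad\sigma=H/(40D).$$

**Lemma B.1.** *Suppose also that $\mathrm{dist}(y_i,\mathcal Y)\ge\epsilon$, that $|y_i-y_j|\le\sigma/(10\sqrt d)$, and that $t\le c_d\sigma|y_i-y_j|/D$. Then there is a subset of $B(0,r+1)$, of volume at least $c\sigma^{d-1}t$, on which exactly $i$ and $j$ are in contact and*
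$$\hat s=(y_i-y_j)/(\xi_i-\xi_j).$$

*Proof.* We first dispose of far observations. Let $k$ be far, $|u|\le r+1$ and $|b|\le2D$. The inequality $G_k(u+y_k/|y_k|)\ge0$ gives $a_k(u)<-5D$, so $a_k(u)-b\xi_k<-3D$. On the other hand, $a_i,a_j\ge-3D/2$ on $B(0,2r)$, because both have contact points there.

Define the convex function
$$\varphi_0(u)=\min_{|b|\le D}\max_{k\ne i,j}\{a_k(u)-b\xi_k\}=\max_\lambda\Big\{\sum\lambda_ka_k(u)-D\Big|\sum\lambda_k\xi_k\Big|\Big\},$$
where $\lambda$ ranges over probabilities on $k\ne i,j$. The last maximum is attained at a point mass or at a two-point law with $\sum\lambda_k\xi_k=0$. If $|u|\le r$ and $\varphi_0(u)\ge-3D$, this law charges only near observations. In that case $\varphi_0$ has a subgradient in $\mathcal Y$.

Let $\mathcal C_i$ be the convex hull of the contact set of $i$. On the contact set, and by concavity on $\mathcal C_i$,
$$a_i-\varphi_0\ge-Dt,\qquad a_i-a_j\ge-2Dt.\tag{B.1}$$
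We have $\mu(\mathcal C_i)\ge1/2$, while a slab of width $x$ in $B(0,r)$ has measure at most $C(x+t)r^{d-1}$. So $\mathcal C_i$ has width at least $cr^{1-d}$ in every direction. By John's theorem it contains a ball $B(u_i,\varrho)$.

If $\varphi_0(u_i)\ge-3D$, then $a_i-\varphi_0$ has a supergradient of length at least $\epsilon$ at $u_i$. Move a distance $\varrho$ against it and apply (B.1), and argue likewise for $a_i-a_j$. This gives
$$(a_i-\varphi_0)(u_i)\ge4H-Dt,\qquad(a_i-a_j)(u_i)\ge\varrho|y_i-y_j|-2Dt>0.$$
The first inequality is immediate if $\varphi_0(u_i)<-3D$. Since $\mathrm{dist}(y_j,\mathcal Y)\ge\epsilon/2$, there is similarly a point $u_j$ with $(a_j-\varphi_0)(u_j)\ge2H-Dt$ and $(a_i-a_j)(u_j)<0$.

Hence $a_i=a_j$ at some point $u_*$ of the segment $[u_i,u_j]$, and $|a_i-a_j|\le2r|y_i-y_j|\le H/2$ on the segment. So $a_i-\varphi_0\ge H$ at both ends, and by concavity at $u_*$.

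Let $b_*$ attain $\varphi_0(u_*)$, and put $b(u)=(a_i-a_j)(u)/(\xi_i-\xi_j)$. Consider the set where $|u-u_*|\le\sigma$ and $|b(u)-b_*|\le\sigma$. On it, each near $k$ satisfies
$$a_k(u)-b(u)\xi_k\le\varphi_0(u_*)+H/5,$$
whereas
$$a_i(u)-b(u)\xi_i=a_j(u)-b(u)\xi_j\ge a_i(u_*)-H/10.$$
Thus $i$ and $j$ tie and strictly dominate all other observations, near or far. Since $\xi_i>0>\xi_j$, (A.1) gives $v(u)=b(u)$ on this set.

The set is the intersection of $B(u_*,\sigma)$ with a slab. The half-width of the slab lies between $10\sqrt d\,t$ and $\sigma/4$, and its central hyperplane passes within $\sigma/4$ of $u_*$. Remove the points within $2\sqrt d\,t$ of the boundary of the set. The remainder has volume at least $c\sigma^{d-1}t$, and there the forward differences of $v$ also equal $\nabla b$. ∎

### B.2. Proof of Theorem 2.1

Write $t=t_n$ and $A=A_0l_n$, where $A_0$ is a large constant. The constants $c,C$ do not depend on $A_0$. With probability at least $1-C/A_0-o(1)$, the skeleton satisfies $\mathcal E'\le An$, $|\bar Z-\mathrm EZ|\le An^{-1/2}$, and the conclusion of Lemma A.2(iv) at $R_*$. We work on this event.

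For large constants $C_1,C_2$, let $R_1$ and $r$ be the smallest dyadic numbers with $R_1\ge A^2$ and $r\ge C_1R_1$. Put
$$D=C_2r^2,\qquad\epsilon=(A^3D^{2d})^{-1/d},\qquad\rho=\sigma/(30\Lambda\sqrt d),$$
with $\sigma$ as in Section B.1. All these parameters lie between $A^{-C}$ and $A^C$. In contrast, $t$ is eventually smaller than every fixed power of $1/A$.

**Step 1: Splitting the sample.** Fix $\delta\le\delta_0/2$ such that the bound in (D$_\alpha$) holds on $I_\delta=[\mathrm EZ-\delta,\mathrm EZ+\delta]$. Restrict the density of $Z$ to $I_\delta$ and form its threefold convolution. Choose a set $\mathcal S\subset[3\mathrm EZ-\delta/2,3\mathrm EZ+\delta/2]$ of positive measure on which this convolution is bounded.

Call a cell *eligible* if it lies in the concentric half of $\mathcal K$ and contains exactly three observations, whose regressors lie in $I_\delta$ and have their sum in $\mathcal S$. The number of eligible cells has mean at least $cn$. By Efron–Stein its variance is at most $Cn$, so it is of order $n$ with probability tending to one.

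Condition on the cell of each observation, the skeleton, the set of eligible cells, and all data outside them. The eligible triples are then independent, with laws $P_Q$.

Define another law $P_Q^*$ for a triple, whose first two members we call $i,j$, by the following independent choices.

- $U_i$ is uniform on the concentric half of $Q$, and the third rank is uniform on $Q$.
- $U_j-U_i$ is uniform on $\{\rho\le|\cdot|\le2\rho\}$.
- $\xi_i$ and $-\xi_j$ are uniform on $[t/2,t]$.

The third regressor is determined by the sum. As a law of the three ranks and $(Z_i,Z_j)$, $P_Q^*$ has density at most $C\rho^{-d}t^{-2}$. On its support, $P_Q$ has density at least $c(t+An^{-1/2})^{-2\alpha}$. Hence, for a probability $P_Q^\circ$,
$$P_Q=(1-\tau)P_Q^\circ+\tau P_Q^*,\qquad\tau=c\rho^dA^{-2}\theta_n.$$
The assumptions give $n\tau\to\infty$.

Draw a *base sample* using the laws $P_Q^\circ$. Independently *mark* each eligible cell with probability $\tau$, and redraw the marked triples from $P_Q^*$. The result has the law of the actual sample and the same skeleton as the base sample.

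With probability tending to one, there are at least $cn\tau$ marks. Also $\tau\le n^{-2\gamma'}$ for $\gamma'=\gamma(1-\alpha)$. By a union bound, with probability tending to one, every cube of volume $n^{\gamma'}$ contains at most $C$ marks. Then
$$\text{every ball of radius }R\text{ contains at most }C(1+n^{-\gamma'}R^d)\text{ marks.}\tag{B.2}$$

**Step 2: Comparing the two solutions.** Choose an optimal plan $\pi^\circ$ and a solution $(\varphi^\circ,v^\circ)$ for the base sample, independently of the marks. Let $(\varphi,v)$ be any solution for the actual sample, and put $\mathcal G=\int G\,d\pi^\circ<\infty$.

On the base sample, $\mathcal G$ is the excess of the dual objective of $(\psi,\varphi,v)$ over that of $(\psi^\circ,\varphi^\circ,v^\circ)$. On the actual sample, this excess is nonpositive. Subtracting,
$$\mathcal G\le\kappa\sum_{Q\text{ marked}}\Big[\sum_{\text{base triple}}(\psi-\psi^\circ)-\sum_{\text{actual triple}}(\psi-\psi^\circ)\Big].$$
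Let $o_Q$ be the centre of $Q$. The function $\psi-\psi^\circ$ differs from $G(o_Q;\cdot)-G^\circ(o_Q;\cdot)$ by an affine function of $z$. This affine function cancels, because the two triples have the same sum of regressors. Therefore
$$\mathcal G\le\sum_{Q\text{ marked}}\Big[\sum_{\text{base triple}}G(o_Q;\cdot)+\sum_{\text{actual triple}}G^\circ(o_Q;\cdot)\Big].$$

Let $R_0\ge\Lambda\sqrt d$ be a large dyadic constant. Let $R_Q\le R_*$ be the smallest $R\ge R_0$ at which $Q$ is regular for $\pi^\circ$. Apply Lemma A.3 to both solutions, noting that $G^\circ=0$ on $\pi^\circ$. This gives
$$\mathcal G\le C\sum_{Q\text{ marked}}R_Q^2+C\int\sum_{Q\text{ marked}}R_Q^{-d}\,1\{|u-o_Q|\le(L+1)R_Q\}\;G\,d\pi^\circ.$$
By (B.2), the sum inside the integral is at most $C(R_0^{-d}+n^{-\gamma'}\log n)$. For large $R_0$, the last term is thus at most $\mathcal G/2$.

Lemma A.2(iii) gives $\sum_QR_Q^2\le CAn$, and the marks are independent of the $R_Q$. By Markov's inequality, outside an event of probability $C/A$,
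$$\mathcal G\le A^2n\tau.\tag{B.3}$$

**Step 3: Most marked cells are steep.** Discard a marked cell in any of the following cases.

1. It fails to be regular for $\pi^\circ$ at $R_1$ or at $2r$.
2. The cells meeting $B(o_Q,7\Lambda D)$ contain more than $AD^d$ observations.
3. $\mathrm{dist}(y_i,\mathcal Y)<\epsilon$.
4. The integral of $G\,d\pi^\circ$ over $B(o_Q,2(L+1)r)$ exceeds $A^3$.

Cases 1 and 2 concern at most $Cn/A$ cells, determined independently of the marks.

Outside case 2, $\mathcal Y$ has at most $CA^2D^{2d}$ points. It does not depend on $U_i$ or $U_j$. Given the other observations and all regressors, $y_i$ has density at most $C$. So case 3 has conditional probability at most $CA^2D^{2d}\epsilon^d=C/A$.

By (B.2), the balls in case 4 have bounded overlap. By (B.3), that case concerns at most $Cn\tau/A$ cells.

Markov's inequality now shows that at least $cn\tau$ marked cells remain, with probability at least $1-C/A_0-o(1)$.

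Consider a remaining cell. Lemma A.3 at radius $R_1$ places the contact sets of $i,j$ in $B(0,r)$. At radius $2r$, it gives $|\varphi|,|v|\le D$. Moreover,
$$y_i-y_j=\nabla\Phi_{\bar Z}(U_i)-\nabla\Phi_{\bar Z}(U_j)+O(t),$$
so $\rho/(2\Lambda)\le|y_i-y_j|\le3\Lambda\rho$. Thus Lemma B.1 applies.

The true slope is $O(r)$ on $B(0,r+1)$ in local coordinates. So the error is at least $c\rho/t$ on a subset of $\mathcal K$ of volume $c\sigma^{d-1}t$. These sets are disjoint for different cells, since different observations are in contact on them.

In the original units, the error is therefore at least $A^{-C}n^{-1/d}/t$ on a set of measure at least $A^{-C}t\theta_n$. Choosing $A_0$ large proves both parts. ∎

### B.3. Proof of Corollary 2.1

Let $k_n\to\infty$ arbitrarily slowly. For the three parts, apply Theorem 2.1 with
$$t_n=\max\{k_nn^{-1/2},hn^{1/d}\},\qquad t_n=k_nn^{-1/2},\qquad t_n=k_nn^{-(1+\alpha)/2},$$
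respectively. In each case, the ratio of the claimed bound to the error is $O_P(k_n)$. Since this holds for every such sequence, the ratio is $O_P(1)$. For $d=2$, take $k_n$ to be a large power of $\log n$. ∎

## Appendix C. Proofs for Section 3

### C.1. A Uniform Bound on Displacements

Assume the conditions of Theorem 3.1. Subtracting $Zs_0$ from $Y$ subtracts $s_0$ from $\hat s$, so we may take $Y=U$. Put $f=(\varphi-|u|^2/2,\,v)^\top$ and $x=(1,z-\bar Z)^\top$. Then
$$G_k(u)=x_k^\top f(u)+|u-U_k|^2/2-w_k$$
for constants $w_k$. The *displacement* of a contact pair is $T=U_k-u$.

**Lemma C.1.** *For every small $\delta>0$, with probability tending to one, all contact pairs with $u\in\mathcal K$ have $|T|\le2n^\delta$, and $|v(u)-v(u')|\le Cn^\delta(n^\delta+|u-u'|)$ on $\mathcal K$.*

*Proof.* Take interior cubes $\mathcal K\subset\mathcal K_1\subset\mathcal K_2\subset\mathcal K_3$, separated by margins of order $M$. Let $J$ be a smooth radial probability density on the unit ball, and put $J_r=r^{-d}J(\cdot/r)$. By Newton's theorem, $J-J_2=\Delta g$ for a smooth radial $g$ supported in $B(0,2)$. Put $\epsilon=n^{-\delta/8}$.

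Call an observation *extreme* if its regressor lies in the upper or lower tail of probability $M^{-3/2}$, and *ordinary* otherwise. By Appendix A, and by Bernstein's inequality with union bounds over nets of polynomial size, the following hold with probability tending to one.

- **(E1)** $\mathcal E\le n(\log n)^4$, $|\bar Z-\mathrm EZ|\le\epsilon$, and the conclusions of Lemma A.2(ii) and (iv) hold on $\mathcal K_3$, the latter at $R_*$.
- **(E2)** A ball of radius $r\ge1$ contains at most $C(r^dM^{-3/2}+\log n)$ extreme observations. A ball of radius $cM$ in the cube contains at least $c'nM^{-3/2}$ from each tail.
- **(E3)** Partition the space of $(Z,U)$ into products of intervals of length about $\epsilon$ and cubes of side about $n^{\delta/2}$. On each product, the sample mass and $F_Z\otimes\mathrm{Leb}$ differ by at most $\epsilon^2n^{d\delta/2}$.
- **(E4)** $|\sum_kx_k\,\partial_lg((U_k-y)/r)|\le r^{d/2}\log n$ whenever $r\ge n^\delta$ and $B(y,2r)$ lies in the cube.

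The rest of the proof is deterministic.

**Step 1: An initial bound.** Lemma A.3, applied with the sample's own plan, gives $|f(u)-f(u')|\le CR_*(R_*+|u-u'|)$ on $\mathcal K_3$. For a contact pair with $u\in\mathcal K_2$, the inequality $G_k(u+R_*T/|T|)\ge0$ then gives $|T|\le\ell_0$, where $\ell_0=CR_*$ is dyadic.

An ordinary $k$ with $U_k\in\mathcal K_1$ has no contact point $u\notin\mathcal K_2$. Suppose it had one. For a small $c$, consider the ball of radius $c^2M$ centred at $U_k+cM(u-U_k)/|u-U_k|$. At most $C\mathcal E/M^2$ of its observations lack a contact point in $\mathcal K_2$. By (E2), it contains observations $k',k''$ with contact points $u',u''\in\mathcal K_2$ and with $\xi_{k'}>\xi_k>\xi_{k''}$.

The inequality $G_k(u')+G_{k'}(u)\ge0$ reads
$$(v(u')-v(u))(\xi_k-\xi_{k'})\ge(u-u')^\top(U_{k'}-U_k)\ge c'M^2,$$
and the same holds for $k''$. Hence $v(u'')-v(u')\ge2c'M^2$. This contradicts the bound $CR_*M$ on that difference.

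**Step 2: Reduction to a halving claim.** Let $r_0=M/(\log n)^2$. We claim the following, for large $n$, dyadic $\ell\in[n^\delta,\ell_0]$ and $B(u_0,r_0)\subset\mathcal K_1$:

> If $|T|\le\ell$ for all contact pairs with $u\in B(u_0,r_0)$, then $|T|\le\ell/2$ for those with $u=u_0$.

Under this hypothesis, Step 1 shows that ordinary observations with ranks in $B(u_0,3r_0/4)$ have all their displacements bounded by $\ell$. By (E1), (E2) and Lemma A.2(i), the cells meeting $B(u_0,r_0/2)$ are $2\ell$-regular. Lemma A.3 gives
$$|f(u)-f(u')|\le C\ell(\ell+|u-u'|)\quad\text{on }B(u_0,r_0/2).\tag{C.1}$$
Applying the claim $O(\log n)$ times uses a total margin of $o(M)$. So the claim and (C.1) prove the lemma.

Suppose the claim fails along a sequence of samples with $n\to\infty$. Move $u_0$ to the origin and normalize $f(0)=0$. Divide lengths by $\ell$, potentials by $\ell^2$, and masses by $\ell^d$. Let $\pi'$ be the part of the optimal plan carried by ordinary observations. For a large constant $C_3$, define
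$$w(z,y)=\min_{|u-y|\le C_3}\{x^\top f(u)+|u-y|^2/2\},\qquad V(y)=\int x\,w(z,y)\,F_Z(dz).$$
By (C.1), the minimizers lie within $C_3-2$ of $y$. Hence $w$ is uniformly Lipschitz in $y$, and $0\le x^\top f-w\le C$. Near any point $y_1$, the function $w-x^\top f(y_1)$ is uniformly Lipschitz in both variables. For each contact pair with $u\in B(0,r_0/(4\ell))$, we have $w(Z_k,U_k)=w_k$ and
$$w(Z_k,U_k+b)\le w_k+T^\top b+|b|^2/2\qquad(|b|\le1).\tag{C.2}$$

**Step 3: Large-scale gradients are small.** Let $F\ge0$ be a function of $(z,y)$ that is supported in a unit ball in $y$, with supremum and Lipschitz constant at most one. Apply (C.2) with $b=\pm se_l$, multiply by $F/s$, and integrate. By (E2) and (E3), replacing the sample marginal of $\pi'$ by $F_Z\otimes\mathrm{Leb}$ in the difference quotient costs $O(\epsilon/s)$. Taking $s=\sqrt\epsilon$ gives
$$\int F\,T\,d\pi'=\iint F\,\nabla_yw\,dF_Z\,dy+O(\sqrt\epsilon).\tag{C.3}$$
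This extends to signed $F$ by taking positive and negative parts. It extends to larger supports by a partition of unity, with error proportional to the volume.

Fix $y_0$, let $1\le r\le cr_0/\ell$, and put $\zeta(y)=r^{1-d}\partial_lg((y-y_0)/r)$. The constraints on a plan give $\int x\,\zeta(u)d\pi=0$, since $\int\zeta=0$. By (E4), $\int x\,\zeta(U)d\pi=O(\epsilon)$. By (E2), passing to $\pi'$ changes each integral by $O(\epsilon)$. Taylor's formula and (C.3) now give
$$\Big|\int\nabla V\,\nabla\zeta\Big|\le Cr^{-d-1}\int_{U\in B(y_0,3r)}|T|^2d\pi'+C\sqrt\epsilon.$$
The left side equals $|\partial_l(J_r-J_{2r})*V(y_0)|$. At a scale $r$ of order $r_0/\ell$, (E1) and (C.3) give $\nabla J_r*V(y_0)=O(\sqrt\epsilon)$. Summing over the scales $r'=2^jr\le cr_0/\ell$, $j\ge0$, yields
$$|\nabla J_r*V(y_0)|\le C\sum_{r'}r'^{-d-1}\int_{U\in B(y_0,3r')}|T|^2d\pi'+o(1).\tag{C.4}$$
Each term of the sum is at most $C/r'$.

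**Step 4: The limit has no displacement.** Along a subsequence, $w$ converges locally uniformly, $f$ converges locally weak-$*$, and $\pi'$ converges vaguely as a measure in $(z,y,T)$. We keep the same letters for the limits, and now $x=(1,z-\mathrm EZ)^\top$.

The limiting measure has marginal $F_Z\otimes\mathrm{Leb}$. By (C.2), $T=\nabla_yw$ almost everywhere under it. In particular, $|\nabla_yw|\le1$ almost everywhere. Inequality (C.4) passes to the limit by dominated convergence. Define the bounded quantity
$$E(r)=r^{-d}\iint_{|y|\le r}\big(|\nabla_yw|^2+x^\top f-w\big)\,dF_Z\,dy.$$

Let $\chi$ be a smooth function with compact support, and let $a\in\mathbb R^2$. On contact pairs,
$$x^\top(f(u)-a)+|T|^2/2=w-x^\top a.$$
Multiply by $\chi(u)$, integrate, use mean independence, and pass to the limit. Then subtract $\iint\chi(y)(w-x^\top a)$ from both sides. We obtain
$$\iint\chi(y)(x^\top f-w)+\frac12\iint\chi(y-\nabla_yw)|\nabla_yw|^2=\iint\big(\chi(y-\nabla_yw)-\chi(y)\big)(w-x^\top a).$$
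For $r\ge1$, choose $\chi\ge0$ equal to one on $B(0,2r)$, supported in $B(0,3r)$, with $|\nabla\chi|\le C/r$. Then
$$E(r)\le Cr^{-1}E(4r)^{1/2}\,\|w-x^\top a\|,\tag{C.5}$$
where $\|\cdot\|$ is the root mean square over $I\times B(0,4r)$ under $F_Z\otimes\mathrm{Leb}$.

Let $0<\vartheta<1$, $r\ge r_1\ge1/\vartheta$ and $E^*=\sup_{r'\ge r_1}E(r')$. Put $\Sigma=\mathrm E\,xx^\top$ and $a=\Sigma^{-1}(J_{\vartheta r}*V)(0)$. We split $w-x^\top a$ into three parts.

- The function $x^\top\Sigma^{-1}V(y)$ is the best affine approximation in $z$ to $w(z,y)$. So $\|w-x^\top\Sigma^{-1}V\|\le\|w-x^\top f\|\le C\sqrt{E^*}$.
- The usual mollification estimate gives $\|V-J_{\vartheta r}*V\|\le C\vartheta r\sqrt{E^*}$.
- By (C.4), $J_{\vartheta r}*V$ oscillates by at most $C\vartheta^{-d-1}E^*$ on $B(0,4r)$.

Since $E^*\le C$, (C.5) gives
$$E^*\le C(\vartheta+\vartheta^{-d-1}/r_1)E^*.$$
Choosing $\vartheta$ small and then $r_1$ large shows that $E^*=0$. Thus $w(z,\cdot)$ is constant for every $z$ in the support of $F_Z$.

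The contact pairs at the origin that violate the claim have a limit point with $1/2\le|T|\le1$. For it, (C.2) with $b=-T$ contradicts this constancy. ∎

### C.2. Proof of Theorem 3.1

For $q\ge3$, the lower bound is in Corollary 2.1. For $d\ge3$, that corollary also gives inconsistency at $q=3d/(d-2)$. For $q<3$, apply Theorem 2.1 with $t_n=n^{-\gamma}$ and arbitrarily small $\gamma$.

For the upper bound, take $Y=U$ and use Lemma C.1. At each $u\in\mathcal K$, two observations with $\xi_i>0>\xi_j$ are in contact, and $|U_i-U_j|\le4n^\delta$. Both gaps are minimized at $u$, so almost everywhere
$$\nabla v=(U_i-U_j)/(\xi_i-\xi_j).$$
The common contact set of $i,j$ in $\mathcal K$ has diameter at most $4n^\delta$. On it, $v$ is affine and oscillates by at most $Cn^{2\delta}$. Its volume is therefore at most $Cn^{(d+1)\delta}/|\nabla v|$. For $q<\infty$, this pair contributes at most $n^{C\delta}(\xi_i-\xi_j)^{1-q}$ to $\int_{\mathcal K}|\nabla v|^q$.

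The vector $(\xi_i,\xi_j)$ has a bounded density and is independent of the ranks. So the expected number of pairs with $\xi_i>0>\xi_j$, $\xi_i-\xi_j\le t$ and $|U_i-U_j|\le4n^\delta$ is at most $Cn^{1+d\delta}t^2$. With probability tending to one, there is no such pair for $t=n^{-1/2-d\delta}$, and there are at most $n^{1+(d+1)\delta}t^2$ for each larger dyadic $t\le1$.

Summing over these values of $t$ gives
$$\sup_{\mathcal K}|\nabla v|\le n^{1/2+C\delta},\qquad\int_{\mathcal K}|\nabla v|^q\le n^{1+(q-3)_+/2+C\delta}.$$
Returning to the original units divides slopes by $M$ and volumes by $M^d$. As $\delta$ is arbitrary, the theorem follows. ∎

### C.3. Proof of Theorem 3.2

Take a dyadic $R\in[2Mr_n,4Mr_n]$. By Lemma A.2(iv), all cells meeting $\mathcal K$ are $R$-regular with probability tending to one. Apply Lemma A.3 with the sample's own plan, so that $\Gamma=R^2$. For each such cell, with centre $o$, it gives
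$$|v(u)-v(o)-s_0(o)^\top(u-o)|\le CR^2\quad\text{on }B(o,R).$$
Take a difference quotient with step $Mr_n$, use that $s_0$ is Lipschitz, and return to the original units. ∎
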